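\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\FFF}{\mathcal{F}}
\newcommand{\GGG}{\mathcal{G}}
\newcommand{\EEE}{\mathcal{E}}
\newcommand{\LLL}{\mathcal{L}}
\newcommand{\PPP}{\mathcal{P}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Expect}{\mathbb{E}}

\title{Which classes of Markov prediction strategies\\can be competed with?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vovk's universal strategies compete with the Markov strategies that read the signal through finite quantizers. We allow quantizers with arbitrarily many values and prove an explicit regret bound of optimal order. For many games, including bounded regression and binary classification, we prove the converse: every class of Markov strategies that can be competed with is covered by the extended theorem.
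\end{abstract}

\section{Introduction}

In universal prediction of individual sequences \cite{CL06} one seeks a strategy that does asymptotically as well as each member of a benchmark class, whatever the data. Vovk \cite{V} found such strategies for the Markov strategies that see the signal through one of a given sequence of quantizers, the $m$th of which has $2^m$ values. He asked for an explicit form of his two theorems. We strengthen them in three ways. The quantizers may have any number of values, so the benchmark class need no longer be separable. The regret bound is explicit, and its order cannot be improved. Finally, and this is our main result, the extended theorems have a converse. For the usual loss functions on compact prediction spaces, every class that admits a universal strategy comes from some sequence of quantizers.

The known descriptions of such classes are in terms of excluded trees. For regret that is uniform over the class, see \cite{BPS,RST} and, for arbitrary bounded losses, \cite{RaST}. When the regret may depend on the benchmark strategy, as it does here, the closest result is Lu's \cite{Lu}: in binary classification the right classes are the countable unions of classes of finite Littlestone dimension. We obtain a normal form for the benchmark strategies themselves: they are uniform limits of finite look-up tables. To our knowledge this has not been stated even for a single class of finite Littlestone dimension. It also follows that in regression one bounded kernel always suffices. Blanchard and Jaillet \cite{BJ} compete with all measurable Markov strategies, but they restrict the sequence of signals, which we do not.

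Our strategy is based on chaining with fractional covers, introduced for binary classification in \cite{Alon} (see \cite{AB} for the multiclass case). It also uses algorithmic chaining \cite{CL99}, the product weights of \cite{CMS}, and a way of removing constraints in the spirit of \cite{CO}.

The converse was suggested by model theory and Banach space theory. Its combinatorial condition is a form of Shelah's stability \cite{Sh}, whose link with online learning is well known \cite{CF}, and its transfinite construction follows the pattern of \cite{AL}. Proposition~\ref{prop:structure} below has close relatives in both fields. Cohen and Shelah \cite{CS} represent models of stable theories by means of unary functions. Super weakly compact sets are uniform Eberlein compacta \cite{LR}, whose structure was studied in \cite{BRW}. Subspaces of Hilbert-generated spaces are characterized by smoothness in \cite{FGZ} and by countable decompositions in \cite{GR}. Our proof is direct and does not invoke these results.

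Section~\ref{sec:results} contains the definitions and Theorems~\ref{thm:det}--\ref{thm:converse}. The theorems are proved, in the same order, in Sections~\ref{sec:det}--\ref{sec:converse}.

\section{Main results}\label{sec:results}

We use the protocol of \cite{V}, in which $\X$, $\Gamma$ and $\Y$ are non-empty sets and both players see all earlier moves.

\bigskip
\noindent\textsc{Prediction protocol}
\begin{tabbing}
\qquad\=\kill
FOR $n=1,2,\dots$:\\
\> Reality chooses a signal $x_n\in\X$.\\
\> Predictor chooses a prediction $\gamma_n\in\Gamma$.\\
\> Reality chooses an observation $y_n\in\Y$.\\
END FOR.
\end{tabbing}

\noindent
Predictor loses $\lambda(\gamma_n,y_n)$ on round $n$. Throughout we assume that $\lambda$ takes values in $[0,1]$ and that $\Gamma$ is separable in the pseudo-metric
\[
 \rho(a,b):=\sup_{y\in\Y}|\lambda(a,y)-\lambda(b,y)|.
\]
Topological terms for $\Gamma$ refer to $\rho$, and we fix a dense sequence $a_1,a_2,\dots$ in $\Gamma$. After an affine rescaling of $\lambda$, these assumptions follow from those of either theorem in \cite{V}.

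A \emph{prediction strategy} computes $\gamma_n$ from $x_1,y_1,\dots,x_{n-1},y_{n-1},x_n$. A \emph{Markov strategy}, or \emph{rule}, is a function $D:\X\to\Gamma$. The \emph{regret} to $D$ is
\[
 R_N(D):=\sum_{n=1}^N\bigl(\lambda(\gamma_n,y_n)-\lambda(D(x_n),y_n)\bigr).
\]
A strategy is \emph{universal} for a class $\FFF$ of rules if for all $D\in\FFF$ and $\epsilon>0$ there is $N_{D,\epsilon}$ such that $R_N(D)\le\epsilon N$ for all $N\ge N_{D,\epsilon}$ and all moves of Reality. The distance between two rules is $\sup_x\rho(D(x),D'(x))$.

\subsection*{Universal prediction strategies: deterministic case}

By an \emph{approximation structure} we mean any sequence $\phi$ of idempotent maps $\phi_m:\X\to\X$, $m\ge1$. In \cite{V} it is also required that $|\phi_m(\X)|=2^m$; we call such structures \emph{finite}. Markov-universality in the sense of \cite{V} is universality for the rules $D\circ\phi_m$, with $\phi$ finite.

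A \emph{table} $T$ consists of:
\begin{itemize}
\item a default index $k_0\ge1$;
\item pages $1,\dots,h$, where $h\ge0$ and page $i$ has a level $m_i\ge1$;
\item finitely many entries $(i,z,k)$, where $i\le h$, $z\in\X$ and $k\ge1$, with at most one entry for each pair $(i,z)$.
\end{itemize}
The entry $(i,z,k)$ \emph{matches} $x$ if $\phi_{m_i}(x)=z$. Let $T(x)$ be the index $k$ of the matching entry with the smallest $i$, or $k_0$ if no entry matches. The table defines the rule $D_T(x):=a_{T(x)}$. With $q_n:=1/(n(n+1))$, its \emph{weight} and \emph{size} are
\[
 Q(T):=q_{k_0}\prod_{i=1}^h q_{m_i}\prod_{(i,z,k)}q_iq_k,
 \qquad
 C(T):=\left\lceil\ln\frac1{Q(T)}\right\rceil,
\]
the last product being over the entries. The signals $z$ stored in the table contribute nothing to its size. Let $\FFF_\phi$ be the class of uniform limits of rules $D_T$.

The game is \emph{convex} if, for every finitely supported probability measure $\mu$ on $\Gamma$ and every $\delta>0$, some $\gamma\in\Gamma$ satisfies
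\[
 \lambda(\gamma,y)\le\lambda(\mu,y)+\delta\quad\text{for all }y,
 \qquad\text{where }\lambda(\mu,y):=\int\lambda(a,y)\,\mu(\mathrm{d}a).
\]
This holds whenever $\Gamma$ is a convex set and $\lambda$ is convex in the prediction.

\begin{theorem}\label{thm:det}
Let the game be convex and let $\phi$ be any approximation structure. There is a prediction strategy that guarantees
\begin{equation}\label{eq:main}
 R_N(D_T)\le110\sqrt{C(T)N}
\end{equation}
for all tables $T$ and all $N$. It is universal for $\FFF_\phi$, with $N_{D,\epsilon}=\lceil220^2C(T)/\epsilon^2\rceil$ for any $T$ such that $D_T$ is within $\epsilon/2$ of $D$.
\end{theorem}

To recover Theorem~1 of \cite{V}, let $\phi$ be finite. For each $z\in\phi_m(\X)$ choose $k_z$ with $\rho(a_{k_z},D(z))\le2^{-m-1}$. Take the table with default $1$, one page of level $m$, and the entries $(1,z,k_z)$. The average regret to $D\circ\phi_m$ is then at most $2^{-m}$ from round
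\[
 N_{D,m}=O\Bigl(4^m\sum_{z\in\phi_m(\X)}\ln(k_z+1)\Bigr)
\]
onwards, with an absolute constant. This answers the question in Section~5 of \cite{V}.

The standard lower bound for expert advice (\cite{CL06}, Section~3.7) shows that the order of \eqref{eq:main} is optimal in general. Let $\Gamma$ be the simplex with vertices $a_1,\dots,a_K$ in $\mathbb{R}^K$, $K\ge2$, let $\Y=\{0,1\}^K$, and let $\lambda(\gamma,y)=\gamma\cdot y$. Suppose Reality presents each of the $2^m$ values of $\phi_m$ equally often and tosses fair coins to get the observations. For large $N$, the expected regret to the best vertex-valued rule $D\circ\phi_m$ is at least a constant times $\sqrt{N2^m\ln K}$. All these rules have tables of size $O(2^m\ln K)$.

Convexity is necessary. If it fails for $\mu$ and $\delta$, Reality can ensure $\lambda(\gamma_n,y_n)>\lambda(\mu,y_n)+\delta$ on every round. Then no strategy is universal even for the finitely many constant rules in the support of $\mu$.

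\subsection*{Universal prediction strategies: randomized case}

\emph{Randomized} strategies and rules are those of the game whose predictions are the Borel probability measures $\mu\in\PPP(\Gamma)$ and whose loss is $\lambda(\mu,y)$. Universality of a randomized strategy refers to this game. To define its tables we use, as the dense sequence, an enumeration of the finite mixtures of the $a_k$ with rational weights.

\begin{theorem}\label{thm:rand}
For any game and any approximation structure there is a randomized strategy with the following property. Let $\epsilon,\delta\in(0,1)$, and let a randomized rule $D$ be within $\epsilon/4$ of $D_T$. Fix any sequence of Reality's moves, and let $g_n\sim\gamma_n$ and $d_n\sim D(x_n)$, $n\ge1$, be independent. With probability at least $1-\delta$,
\[
 \frac1N\sum_{n=1}^N\bigl(\lambda(g_n,y_n)-\lambda(d_n,y_n)\bigr)\le\epsilon
 \quad\text{for all }N\ge\frac{\max\{440^2C(T),\,4\ln(1/\delta)\}}{\epsilon^2}.
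\]
\end{theorem}

Theorem~2 of \cite{V} follows on taking a finite $\phi$, the rule $D\circ\phi_m$, and $\epsilon=\delta=2^{-m}$.

\subsection*{The converse}

Put
\[
 c(a,b):=\inf_{\mu\in\PPP(\Gamma)}\sup_{y\in\Y}
 \Bigl(\lambda(\mu,y)-\min\{\lambda(a,y),\lambda(b,y)\}\Bigr).
\]
The game is \emph{strict} if $c(a,b)>0$ whenever $\rho(a,b)>0$: Predictor cannot match two different predictions at once. For example, let $\Gamma=\Y$ be a separable metric space with metric $d\le1$, and let $\lambda=d^p$ with $p\ge1$. Trying $y=a$ and $y=b$ gives $c(a,b)\ge2^{-p}d(a,b)^p$. So the square, absolute and zero--one losses give strict games.

An \emph{$\epsilon$-staircase of length $s$} in a class of rules consists of members $D_1,\dots,D_s$ of the class and signals $x_1,\dots,x_s$ such that
\[
 \rho(D_i(x_j),D_j(x_i))>\epsilon\qquad\text{for all }i<j.
\]
A class is \emph{$\sigma$-stable} if, for every $\epsilon>0$, it is a countable union of subclasses in each of which the $\epsilon$-staircases have bounded length. We use the same terms for real-valued functions, with the usual distance in place of $\rho$.

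\begin{theorem}\label{thm:converse}
Let the game be strict, and let each rule in $\FFF$ take its values in a compact subset of $\Gamma$, which may depend on the rule. The following are equivalent:
\begin{enumerate}
\item[(i)] some randomized strategy is universal for $\FFF$;
\item[(ii)] $\FFF$ is $\sigma$-stable;
\item[(iii)] $\FFF\subseteq\FFF_\phi$ for some approximation structure $\phi$.
\end{enumerate}
If the game is also convex, the strategy in (i) can be taken deterministic.
\end{theorem}

For compact $\Gamma$ the theorem applies to every class of rules. For finite $\Gamma$ no limits are needed in (iii): each rule in $\FFF$ is at distance $0$ from some $D_T$. In regression the theorem can be expressed by kernels.

\begin{corollary}\label{cor:kernel}
Let $\Gamma=\Y=[0,1]$ and $\lambda(\gamma,y)=|\gamma-y|^p$, $p\ge1$. A class $\FFF$ admits a universal strategy if and only if there is a map $\Phi$ from $\X$ to the unit ball of a Hilbert space such that every rule in $\FFF$ is a uniform limit of functions $x\mapsto\langle w,\Phi(x)\rangle$.
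\end{corollary}

Finite structures do not suffice in (iii), because for them $\FFF_\phi$ is separable. Consider the indicators of zero sets of polynomials on $\mathbb{R}^r$, under the zero--one loss. They form an uncountable class with all distances equal to~$1$. Yet the class is $\sigma$-stable. By Ramsey's theorem a long staircase yields, possibly after reversing its order, many polynomials with $p_i(x_j)=0$ for $i<j$ and $p_i(x_j)\ne0$ for $i>j$. The matrix $(p_{2i}(x_{2j-1}))$ is then non-singular, so the length is bounded in terms of $r$ and the degree.

Strictness is exactly what Theorem~\ref{thm:converse} needs. Suppose that $c(a,b)\le0<\rho(a,b)$ and $\X$ is infinite. The class of all $\{a,b\}$-valued rules satisfies (i), since on round $n$ Predictor can come within $2^{-n}$ of the smaller of the two losses. It violates (iii), since the rules $D_T$ have only countably many restrictions to a countably infinite subset of $\X$.

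\section{Proof of Theorem \ref{thm:det}}\label{sec:det}

There may be uncountably many tables, so we cannot give each a positive prior weight. Instead we use random infinite tables, which contain any given table with positive probability, together with some unwanted entries. The strategy combines such tables of decreasing density. This produces a signed measure, which the first lemma converts into a probability measure.

\begin{lemma}\label{lem:signed}
Let $\nu(1),\nu(2),\dots$ be an absolutely summable sequence with sum $1$, and let $\mu$ be the probability vector proportional to $\max\{\nu,0\}$. Given numbers $\ell(k)\in[0,1]$, put $\bar\ell:=\sum_k\mu(k)\ell(k)$ and
\[
 r(k):=\begin{cases}
 \bar\ell-\ell(k)&\text{if }\nu(k)>0,\\
 \max\{\bar\ell-\ell(k),0\}&\text{otherwise.}
 \end{cases}
\]
Then $|r(k)|\le1$, $\bar\ell-\ell(k)\le r(k)$, and $\sum_k\nu(k)r(k)\le0$.
\end{lemma}

\begin{proof}
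The first two claims are clear. In the sum, the terms with $\nu(k)>0$ add up to zero and the other terms are non-positive.
\end{proof}

We identify a probability vector $\mu$ with the measure that puts mass $\mu(k)$ on $a_k$.

\begin{lemma}\label{lem:chain}
For each integer $J\ge0$ there is a randomized strategy, supported on $\{a_1,a_2,\dots\}$, that guarantees
\[
 R_N(D_T)\le16\cdot2^JC(T)+10\cdot2^{-J}N
\]
for all $T$ and $N$.
\end{lemma}

\begin{proof}
On a product probability space take independent variables $K_0$, $M_i$, $K_{i,z}$ and $U_{i,z}$, for $i\ge1$ and $z\in\X$. The $U_{i,z}$ are uniform on $[0,1]$, and the others have distribution $(q_1,q_2,\dots)$. Call the pair $(i,z)$ \emph{$j$-active} if $U_{i,z}\le4^{-j}q_i$. For $j\ge0$, let $\tau_j(x):=K_{i,z}$, where $(i,z)$ is the first $j$-active pair in the sequence $(i,\phi_{M_i}(x))$, $i=1,2,\dots$. If there is no such pair, let $\tau_j(x):=K_0$. For fixed $x$ this is a measurable function of countably many of the variables.

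We define non-random functions $r_n:\{1,2,\dots\}\to[-1,1]$ by recursion on $n$. For $0\le j\le J$ write
\begin{gather*}
 \xi_{n,0}:=r_n(\tau_0(x_n)),\qquad
 \xi_{n,j}:=r_n(\tau_j(x_n))-r_n(\tau_{j-1}(x_n))\quad(j\ge1),\\
 \eta_j:=2^{j-J-2},\qquad
 W_{n,j}:=\prod_{t=1}^n(1+\eta_j\xi_{t,j}).
\end{gather*}
Note that $|\eta_j\xi_{t,j}|\le1/2$. Let $\Prob_{n,j}$ be the probability measure with density $W_{n-1,j}/\Expect W_{n-1,j}$, and let $\Expect_{n,j}$ be its expectation. After seeing $x_n$, Predictor forms
\[
 \nu_n(k):=\sum_{j=0}^J\Prob_{n,j}(\tau_j(x_n)=k)
 -\sum_{j=1}^J\Prob_{n,j}(\tau_{j-1}(x_n)=k),
\]
which has sum $1$, and outputs the corresponding $\mu$ of Lemma~\ref{lem:signed}. After seeing $y_n$, he obtains $r_n$ from that lemma with $\ell(k):=\lambda(a_k,y_n)$. Thus
\begin{equation}\label{eq:signed}
 R_N(D_T)\le\sum_{n=1}^Nr_n(T(x_n)),
 \qquad
 \sum_{j=0}^J\Expect_{n,j}\xi_{n,j}=\sum_k\nu_n(k)r_n(k)\le0.
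\end{equation}

Fix Reality's moves and a table $T$ with $d$ entries and size $C$. Let $A_j$ be the following event: $K_0=k_0$; $M_i=m_i$ for all $i\le h$; and, for each entry $(i,z,k)$, the pair $(i,z)$ is $j$-active and $K_{i,z}=k$. Since $e^{-C}\le Q(T)\le4^{-d}$,
\[
 \Prob(A_j)=4^{-jd}Q(T)\ge e^{-(j+1)C}.
\]
Let $0\le l\le j$. On $A_j$ we have $\tau_l(x)=\tau_j(x)=T(x)$, unless some pair $(i,\phi_{M_i}(x))$ that carries no entry of $T$ is $l$-active. Given $A_j$, this exception has probability at most $\sum_i4^{-l}q_i=4^{-l}$. Taking $l=j-1$, and then $l=j=J$, we get
\begin{align}
 \Expect(\xi_{n,j}^2\mid A_j)&\le16\cdot4^{-j},\label{eq:variance}\\
 r_n(T(x_n))&\le\Expect\bigl(r_n(\tau_J(x_n))\mid A_J\bigr)+2\cdot4^{-J}.\label{eq:last}
\end{align}
For $j=0$, \eqref{eq:variance} is trivial.

The law of $\tau_{j-1}(x)$ is the same given $A_j$ as given $A_{j-1}$. Indeed, the two conditional laws differ only in the variables $U_{i,z}$ of the entries, and under both of them these pairs are $(j-1)$-active. Hence the following sum telescopes:
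\begin{equation}\label{eq:telescope}
 \sum_{j=0}^J\Expect(\xi_{n,j}\mid A_j)=\Expect\bigl(r_n(\tau_J(x_n))\mid A_J\bigr).
\end{equation}

We now estimate $\ln\Expect W_{N,j}$ from both sides, using Jensen's inequality and the bounds $t-t^2\le\ln(1+t)\le t$ for $|t|\le1/2$:
\begin{align*}
 \ln\Expect W_{N,j}
 &=\sum_{n=1}^N\ln(1+\eta_j\Expect_{n,j}\xi_{n,j})
 \le\eta_j\sum_{n=1}^N\Expect_{n,j}\xi_{n,j},\\
 \ln\Expect W_{N,j}
 &\ge\ln\Prob(A_j)+\Expect(\ln W_{N,j}\mid A_j)\\
 &\ge-(j+1)C+\eta_j\sum_{n=1}^N\Expect(\xi_{n,j}\mid A_j)-16\eta_j^24^{-j}N.
\end{align*}
Divide by $\eta_j$ and sum over $j$. By \eqref{eq:signed}, \eqref{eq:last} and \eqref{eq:telescope},
\[
 R_N(D_T)\le\sum_{j=0}^J\left(\frac{(j+1)C}{\eta_j}+16\eta_j4^{-j}N\right)+2\cdot4^{-J}N.
\]
As $\sum_j(j+1)2^{-j}\le4$ and $\sum_j2^{-j}\le2$, the right-hand side is at most $16\cdot2^JC+10\cdot2^{-J}N$.
\end{proof}

It remains to remove the parameter $J$. For an integer $B\ge1$, let expert $B$ split the rounds into consecutive epochs of lengths $B4^J$, $J=0,1,\dots$. In epoch $J$ he runs a fresh copy of the strategy of Lemma~\ref{lem:chain} with parameter $J$. Suppose $C(T)=B$. His regret to $D_T$ over any initial part of epoch $J$ is at most $26B2^J$. If round $N$ lies in epoch $J\ge1$, then $N>B4^{J-1}$, and his total regret is at most
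\[
 52B2^J\le104\sqrt{BN}.
\]
If it lies in epoch $0$, his regret is at most $N\le\sqrt{BN}$.

We merge these experts by the Weak Aggregating Algorithm of Kalnishkan and Vyugin \cite{KV}, in the form of \cite{V}, Lemma~2 and Section~4. Let $L_n^{(B)}$ be the cumulative loss of expert $B$. For losses in $[0,1]$, mixing the experts' measures on round $n$ with weights proportional to $q_B\exp(-L_{n-1}^{(B)}/\sqrt n)$ gives a cumulative loss of at most
\begin{equation}\label{eq:WAA}
 L_N^{(B)}+\bigl(e+\ln(1/q_B)\bigr)\sqrt N
\end{equation}
for all $B$ and $N$.

The mixture $\mu_n$ has countable support. By truncation and convexity there is $\gamma_n\in\Gamma$ with $\lambda(\gamma_n,y)\le\lambda(\mu_n,y)+2^{-n}$ for all $y$, and Predictor outputs it. Since $\ln(1/q_B)\le2\sqrt B$, his regret to $D_T$ is at most $(104+e+2+1)\sqrt{BN}$. This proves \eqref{eq:main}. If $D$ is within $\epsilon/2$ of $D_T$, then $R_N(D)\le R_N(D_T)+\epsilon N/2$, which gives the stated value of $N_{D,\epsilon}$.

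\section{Proof of Theorem \ref{thm:rand}}\label{sec:rand}

The finite rational mixtures of the $a_k$ are $\rho$-dense in $\PPP(\Gamma)$. To approximate a measure, move each point of $\Gamma$ to the first $a_k$ within a given small distance of it; then truncate the resulting measure and round its weights. The game with prediction space $\PPP(\Gamma)$ is convex, because a finite mixture of measures is itself a prediction. So Theorem~\ref{thm:det} applies to this game, and its strategy can be taken to output finitely supported measures. For $N\ge440^2C(T)/\epsilon^2$ it guarantees $R_N(D)\le\epsilon N/2$.

The variable
\[
 S_N:=\sum_{n=1}^N\bigl(\lambda(g_n,y_n)-\lambda(d_n,y_n)\bigr)-R_N(D)
\]
is a sum of $2N$ independent centred variables, each confined to an interval of length $1$. By Hoeffding's lemma, $\exp(\epsilon S_N-\epsilon^2N/4)$ is a supermartingale starting from $1$. By Ville's inequality, with probability at least $1-\delta$,
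\[
 S_N\le\frac{\epsilon N}4+\frac{\ln(1/\delta)}\epsilon\qquad\text{for all }N.
\]
The right-hand side is at most $\epsilon N/2$ once $N\ge4\ln(1/\delta)/\epsilon^2$. Adding the two bounds proves the theorem.

\section{Proof of Theorem \ref{thm:converse}}\label{sec:converse}

Theorem~\ref{thm:det}, applied to $\PPP(\Gamma)$, shows that (iii) implies (i). In a convex game it gives a deterministic strategy directly. Two implications remain.

\subsection*{From a strategy to $\sigma$-stability}

Fix a universal randomized strategy and $\epsilon>0$. Let $D\in\FFF$ take values in the compact set $K$. Moving both arguments of $c$ by at most $\delta$ changes it by at most $\delta$. By strictness and compactness, there is therefore a rational $\delta\in(0,\epsilon/8)$ such that $c(a,b)\ge5\delta$ whenever $a,b\in K$ and $\rho(a,b)\ge\epsilon/2$. Choose a finite $A\subseteq\{a_1,a_2,\dots\}$ such that each point of $K$ is within $\delta$ of a point of $A$, and conversely. Then
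\begin{equation}\label{eq:conflict}
 c(a,b)\ge4\delta\quad\text{whenever }a,b\in A\text{ and }\rho(a,b)\ge3\epsilon/4.
\end{equation}
Label $D$ by $(\delta,A,N)$, where $N\ge N_{D,\delta}$ is a positive integer. There are countably many labels, so it suffices to bound the length of the $\epsilon$-staircases among the rules with a given label.

Suppose there is no bound. To each pair $i<j$ in a staircase assign $(a,b)\in A^2$ with $\rho(D_i(x_j),a)\le\delta$ and $\rho(D_j(x_i),b)\le\delta$. By Ramsey's theorem there is a staircase of length $2^{N+1}-1$ in which all pairs get the same $(a,b)$. Thus $D_i(x_j)$ is within $\delta$ of $a$ if $i<j$, and within $\delta$ of $b$ if $i>j$. Also $\rho(a,b)>\epsilon-2\delta$, so \eqref{eq:conflict} applies.

Reality now performs a binary search, starting from the interval of all indices. On each round she presents $x_j$, where $j$ is the midpoint of her current interval. When the strategy responds with $\mu$, she chooses $y$ such that
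\[
 \lambda(\mu,y)>\min\{\lambda(a,y),\lambda(b,y)\}+3\delta.
\]
She keeps the indices below $j$ if the minimum is attained at $a$, and those above $j$ otherwise. After $N$ rounds one index $i$ is left, and $R_N(D_i)>2\delta N$. This contradicts $N\ge N_{D_i,\delta}$.

\subsection*{From $\sigma$-stability to partitions}

Let $\Pi$ be a family of partitions of $\X$; the members of these partitions are its \emph{cells}. A function on $\X$ is \emph{$\Pi$-simple} if there are finitely many cells such that its value at $x$ depends only on which of them contain $x$. The uniform limits of real-valued $\Pi$-simple functions form a closed linear space $\SSS(\Pi)$.

\begin{proposition}\label{prop:structure}
Every $\sigma$-stable set $\GGG$ of bounded real-valued functions on $\X$ is contained in $\SSS(\Pi)$ for some countable family $\Pi$ of partitions.
\end{proposition}

We need three lemmas. Call a set of bounded functions a \emph{lattice} if it contains the constant $1$ and is closed under sums, minima and multiplication by rationals. It is then closed under maxima and absolute values too.

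\begin{lemma}\label{lem:lattice}
The lattice generated by a $\sigma$-stable set is $\sigma$-stable.
\end{lemma}

\begin{proof}
The set $\{1\}$ is $\sigma$-stable, and $\sigma$-stability is preserved by countable unions and by multiplication by a constant. It remains to treat sums and minima. Suppose the $\epsilon/2$-staircases in $\GGG_1$ and $\GGG_2$ have bounded length. Consider an $\epsilon$-staircase of functions $f_i+g_i$, or of functions $\min\{f_i,g_i\}$, with $f_i\in\GGG_1$ and $g_i\in\GGG_2$. For each $i<j$, one of $|f_i(x_j)-f_j(x_i)|$ and $|g_i(x_j)-g_j(x_i)|$ exceeds $\epsilon/2$. Ramsey's theorem now bounds the length.
\end{proof}

Let $\EEE$ be a $\sigma$-stable lattice. For each rational $\epsilon>0$ fix a decomposition $\EEE=\bigcup_n\EEE_{\epsilon,n}$ such that the $\epsilon$-staircases in $\EEE_{\epsilon,n}$ have length at most $s(\epsilon,n)<\infty$. A pair $(\LLL,Z)$, with $\LLL\subseteq\EEE$ and $Z\subseteq\X$, is \emph{closed} if:
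\begin{enumerate}
\item[(a)] $\LLL$ is a lattice;
\item[(b)] every function in $\LLL$ that is positive somewhere in $\X$ is positive somewhere in $Z$;
\item[(c)] for all $\epsilon$ and $n$, every $f\in\EEE_{\epsilon,n}$ can be approximated arbitrarily well on any finite subset of $Z$ by members of $\LLL\cap\EEE_{\epsilon,n}$.
\end{enumerate}
Condition (b) requires one point per function. Condition (c) requires countably many functions per finite set, since every subset of a Euclidean space is separable. Adding the required elements in countably many passes, we can extend any pair $(\LLL,Z)$ to a closed pair of cardinality at most $\max\{|\LLL|,|Z|,\aleph_0\}$. The union of an increasing chain of closed pairs is closed.

The next lemma is a version of the definability of types in stable theories \cite{Sh}.

\begin{lemma}\label{lem:approx}
If $(\LLL,Z)$ is closed, every $f\in\EEE$ can be approximated uniformly on $Z$ by members of $\LLL$.
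\end{lemma}

\begin{proof}
Fix a rational $\epsilon>0$ and $n$ with $f\in\EEE_{\epsilon,n}$. We claim that there are $f_1,\dots,f_s\in\LLL$ such that, with $\Delta(z,z'):=\max_{i\le s}|f_i(z)-f_i(z')|$,
\begin{equation}\label{eq:control}
 z,z'\in Z,\ \Delta(z,z')\le\epsilon
 \quad\Longrightarrow\quad|f(z)-f(z')|\le3\epsilon.
\end{equation}
Suppose not. For $j=1,2,\dots$ choose first $f_j\in\LLL\cap\EEE_{\epsilon,n}$ and then $z_j,z_j'\in Z$ such that
\begin{gather*}
 |f_j(z_i)-f_j(z_i')|>3\epsilon\quad(i<j),\\
 |f_i(z_j)-f_i(z_j')|\le\epsilon\quad(i\le j),
 \qquad |f(z_j)-f(z_j')|>3\epsilon.
\end{gather*}
The first line can be met by (c), since $f$ satisfies it. The second can be met because \eqref{eq:control} fails. For $i<j$ the triangle inequality gives
\[
 |f_j(z_i)-f_i(z_j)|+|f_j(z_i')-f_i(z_j')|>2\epsilon.
\]
One of the two terms exceeds $\epsilon$, and Ramsey's theorem gives arbitrarily long $\epsilon$-staircases in $\EEE_{\epsilon,n}$. This contradiction proves the claim.

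Take an integer $M\ge1$ with $M\epsilon\ge2\sup|f|$. By \eqref{eq:control},
\[
 |f(z)-f(z')|\le3\epsilon+M\Delta(z,z')\qquad\text{for all }z,z'\in Z.
\]
The set $Z$ is non-empty by (b). As the $f_i$ are bounded, it has a finite $\epsilon/M$-net $Z'\subseteq Z$ with respect to $\Delta$. The function
\[
 g(x):=\min_{z'\in Z'}\Bigl(f(z')+M\max_{i\le s}|f_i(x)-f_i(z')|\Bigr)
\]
satisfies $f-3\epsilon\le g\le f+5\epsilon$ on $Z$. Replacing the finitely many constants $f(z')$ and $f_i(z')$ by close rationals gives a member of $\LLL$ that is within $6\epsilon$ of $f$ on $Z$.
\end{proof}

Now let $(\LLL_\alpha,Z_\alpha)$, $\alpha<\kappa$, be an increasing chain of closed pairs, where $\kappa$ is a limit ordinal. Put
\begin{align*}
 G_\alpha^{\epsilon,n}&:=\{g\in\LLL_{\alpha+1}\cap\EEE_{\epsilon,n}:|g|\le\epsilon\text{ on }Z_\alpha\},\\
 U_\alpha^{\epsilon,n}&:=\{x\in\X:|g(x)|>2\epsilon\text{ for some }g\in G_\alpha^{\epsilon,n}\}.
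\end{align*}

\begin{lemma}\label{lem:overlap}
Each $x\in\X$ belongs to $U_\alpha^{\epsilon,n}$ for at most $s(\epsilon,n)$ ordinals $\alpha$.
\end{lemma}

\begin{proof}
Let $\alpha_1<\dots<\alpha_s$, and let $g_i\in G_{\alpha_i}^{\epsilon,n}$ satisfy $|g_i(x)|>2\epsilon$. The function $\min_{i\le j}|g_i|-2\epsilon$ belongs to $\LLL_{\alpha_j+1}$ and is positive at $x$. By (b) it is positive at some $z_j\in Z_{\alpha_j+1}$. For $i<j$ we thus have $|g_i(z_j)|>2\epsilon$. On the other hand $|g_j(z_i)|\le\epsilon$, because $z_i\in Z_{\alpha_j}$. So the $g_i$ and $z_i$ form an $\epsilon$-staircase in $\EEE_{\epsilon,n}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:structure}]
We use transfinite induction on the cardinal $\kappa=|\GGG|$. If $\GGG$ is countable, take the finite partitions into level sets of $\lfloor nf\rfloor$, for $f\in\GGG$ and $n\ge1$.

Let $\kappa$ be uncountable. The lattice $\EEE$ generated by $\GGG$ is $\sigma$-stable by Lemma~\ref{lem:lattice}, and we can write $\EEE=\{e_\alpha:\alpha<\kappa\}$. Build an increasing chain of closed pairs $(\LLL_\alpha,Z_\alpha)$, $\alpha<\kappa$, of cardinality at most $\max\{|\alpha|,\aleph_0\}$, with $e_\alpha\in\LLL_{\alpha+1}$ and with unions taken at limit ordinals. Each $\LLL_\alpha$ is $\sigma$-stable and has cardinality less than $\kappa$. By the inductive assumption $\LLL_\alpha\subseteq\SSS(\Pi_\alpha)$ for some $\Pi_\alpha=\{\pi_{\alpha,1},\pi_{\alpha,2},\dots\}$. We may take $\pi_{\alpha,1}=\{\X\}$.

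Lemma~\ref{lem:overlap} lets us pack these $\kappa$ families into one. Let $V_\alpha^{\epsilon,n,j}$ be the set of $x$ for which $\alpha$ is the $j$th smallest ordinal $\beta$ with $x\in U_\beta^{\epsilon,n}$. Then $U_\alpha^{\epsilon,n}$ is the disjoint union of the sets $V_\alpha^{\epsilon,n,j}$, $j\le s(\epsilon,n)$. For fixed $\epsilon,n,j$, the sets $V_\alpha^{\epsilon,n,j}$ with different $\alpha$ are disjoint. Hence, for each quadruple $(\epsilon,n,j,l)$, the sets
\[
 V_\alpha^{\epsilon,n,j}\cap P,\qquad\alpha<\kappa,\quad P\in\pi_{\alpha+1,l},
\]
together with the complement of their union, form a partition of $\X$ (we discard empty sets). Let $\Pi$ consist of these countably many partitions and those in $\Pi_0$.

If $u$ is $\Pi_{\alpha+1}$-simple, its product with the indicator of $V_\alpha^{\epsilon,n,j}$ is $\Pi$-simple. Summing over the finitely many $j$ and taking uniform limits gives
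\begin{equation}\label{eq:cut}
 g\,\mathbf{1}_{U_\alpha^{\epsilon,n}}\in\SSS(\Pi)\qquad\text{for all }g\in\LLL_{\alpha+1}.
\end{equation}

Finally we show, by induction on $\alpha$, that $\LLL_\alpha\subseteq\SSS(\Pi)$. Only the successor step needs an argument. Let $f\in\LLL_{\alpha+1}$ and let $\epsilon>0$ be rational. By Lemma~\ref{lem:approx} there is $f'\in\LLL_\alpha$ with $|f-f'|\le\epsilon$ on $Z_\alpha$. Then $g:=f-f'$ lies in $G_\alpha^{\epsilon,n}$ for some $n$, so $|g|\le2\epsilon$ outside $U_\alpha^{\epsilon,n}$. Therefore $f$ is uniformly within $2\epsilon$ of $f'+g\mathbf{1}_{U_\alpha^{\epsilon,n}}$. This function belongs to $\SSS(\Pi)$, by the inductive assumption and \eqref{eq:cut}. As $\epsilon$ is arbitrary, $f\in\SSS(\Pi)$. Since $\GGG\subseteq\bigcup_\alpha\LLL_\alpha$, the proof is complete.
\end{proof}

\subsection*{From partitions to tables}

Let $\FFF$ satisfy (ii). The functions $f_{D,k}(x):=\rho(D(x),a_k)$, for $D\in\FFF$ and $k\ge1$, form a $\sigma$-stable set, since for fixed $k$ a staircase of these functions gives a staircase of rules. Take $\Pi$ from Proposition~\ref{prop:structure}. Enlarge it so that it contains $\{\X\}$ and the coarsest common refinement of any two of its members. Enumerate it, with repetitions if necessary, and let $\phi_m$ send each cell of the $m$th partition to a chosen point of that cell.

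Let $D\in\FFF$ and $\epsilon>0$. By compactness there is $n$ such that each $D(x)$ is within $\epsilon$ of one of $a_1,\dots,a_n$. For $k\le n$ choose a $\Pi$-simple $u_k$ within $\epsilon$ of $f_{D,k}$. Put $D'(x):=a_k$, where $k$ is the first index minimizing $u_k(x)$. Then $D'$ is $\Pi$-simple and is within $3\epsilon$ of $D$.

It remains to write $D'$ as a table. Let it be determined by the cells $P_1,\dots,P_r$, and put $I(x):=\{i:x\in P_i\}$. For each non-empty value $I$ of $I(x)$, the set $\bigcap_{i\in I}P_i$ is a cell of $\Pi$. Create a page with a single entry that matches exactly this cell and gives the value of $D'$ for the pattern $I$. Order the pages by decreasing $|I|$. Let the default give the value for the empty pattern, if that pattern occurs. The pages matching $x$ are those with $I\subseteq I(x)$, and the first of them, if there is one, has $I=I(x)$. So this table defines $D'$. This proves (iii) and the theorem.

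\begin{proof}[Proof of Corollary~\ref{cor:kernel}]
The game is strict and convex, and $|a-b|^p\le\rho(a,b)\le p|a-b|$. So Theorem~\ref{thm:converse} applies, and we may use the usual distance in place of $\rho$.

If a universal strategy exists, take $\Pi$ and $\phi$ as above. Put $\Phi(x):=\sum_m2^{-m}e_{m,\phi_m(x)}$, where the vectors $e_{m,z}$ are orthonormal. The functions $\langle w,\Phi(\cdot)\rangle$ include the indicators of all cells. The span of these indicators contains $1$ and is closed under products, so it contains all real-valued $\Pi$-simple functions.

Conversely, let $\Phi$ be given, and fix $\epsilon>0$ and an integer $R$. To prove (ii), it suffices to bound the $\epsilon$-staircases among the rules that are within $\epsilon/4$ of some $\langle w,\Phi(\cdot)\rangle$ with $\|w\|\le R$. Such a staircase gives an $\epsilon/2$-staircase of the approximating functions $f_i$. Suppose these are arbitrarily long. Cut $[-R,R]$ into intervals of length at most $\epsilon/8$ and apply Ramsey's theorem. For each $N$ we get a staircase of length $2^{N+1}-1$ and a number $t$ such that the values $f_i(x_j)$ with $i<j$ and those with $i>j$ lie on opposite sides of $t$, at distance at least $\epsilon/8$ from it.

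Run the binary search with independent fair signs $\sigma_n$. At the $n$th midpoint $j_n$, keep the half on which $\sigma_n(f_i(x_{j_n})-t)\ge\epsilon/8$. Sum these inequalities for the surviving function and take expectations. Since $j_n$ depends only on the earlier signs,
\[
 \frac{N\epsilon}8\le R\,\Expect\Bigl\|\sum_{n=1}^N\sigma_n\Phi(x_{j_n})\Bigr\|\le R\sqrt N,
\]
which is false for large $N$.
\end{proof}

\begin{remark}
In non-strict games one might hope that the rules of a class satisfying (i) are at least dominated by tables. This also fails, as is shown by an example related to the partial concept classes of \cite{AHHM,CHHH}. Let $\Gamma=\{0,1,*\}$, $\Y=\{0,1\}$ and $\lambda(\gamma,y)=\mathbf{1}_{\gamma\ne y}$. Join two points of $\{0,1\}^{\mathbb{N}}$ by an edge if they first differ at an even position. A signal is a pair $(W,Z)$ of disjoint finite sets, where $W$ is a clique and $Z$ is independent. Let $D_t(W,Z)$ be $1$ if $t\in W$, $0$ if $t\in Z$, and $*$ otherwise.

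For $n_1<n_2$, consider the expert who predicts $0$ up to round $n_1$ and then $1$ up to round $n_2$. Afterwards he follows $D_t$, where $t$ is the only point of $W_{n_1}\cap Z_{n_2}$ (he predicts $0$ if there is none). Given $t$ and $N$, let $n_1$ be the first round $n\le N$ with $t\in W_n$, and let $n_2$ be the first later round $n\le N$ with $t\in Z_n$; use $N+1$ and $N+2$, respectively, if there is no such round. This expert has regret at most $2$ to $D_t$. So \eqref{eq:WAA}, with prior weights proportional to $q_{n_1}q_{n_2}$, gives regret $O(\sqrt N\ln(N+2))$ to every $D_t$.

Now suppose that for some $\phi$ every $t$ has a randomized table rule $E_t$ with $\lambda(E_t(x),y)\le\lambda(D_t(x),y)+1/3$ for all $x,y$. By Baire's theorem, on some non-meagre set $S$ the tables have the same number $d$ of entries and differ only in the stored signals. Choose $S$ so that as many entries as possible are constant on it. Each of the other entries then takes any given value only on a meagre subset of $S$.

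There is a string $v$ such that $S$ is non-meagre in every cylinder extending $v$. Pick a point of $S$ in each cylinder $v0^r1$, $0\le r\le2d+1$, so that each non-constant entry takes distinct values at these points. According to the parity of $r$, the points form a clique $W$ and an independent set $Z$, both of size $d+1$. Each non-constant entry matches $x=(W,Z)$ for at most one of the points. Hence $E_t(x)=E_{t'}(x)$ for some $t\in W$ and $t'\in Z$. This common prediction has loss at most $1/3$ for both observations, which is impossible.
\end{remark}

\section{Conclusion}

The approximation structure in Theorem~\ref{thm:converse} is built from a well-ordering. We make no claim that it is measurable or computable, and the proof gives no bound on $C(T)$ in terms of the regret of the strategy in (i). It would be useful to know for which Borel classes of rules the maps $\phi_m$ can be chosen Borel.

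Another open problem is to find a normal form in the cases that Theorem~\ref{thm:converse} leaves out: non-strict games, and rules whose ranges are not relatively compact.

\end{document}
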